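Claude

*Autonomous unpublished manuscript*

Article

# Sharp Dependence on the Ambient Dimension for Shallow Networks on Additive Besov Classes

**Abstract**

We consider sums of $B^s_{p,q}$ functions, each depending on $d_0$ of $d$ variables, whose norms add up to at most one. Chen and Wang approximated such sums by localized networks of size $N$ at the rate $N^{-s/d_0}$, with a constant containing the factor $M^{s/d_0}$, where $M=\binom{d}{d_0}$. For $2\le p<\infty$ and $0<s<k+(d_0+1)/2$, we show that ordinary shallow $\mathrm{ReLU}^k$ networks attain the error $N^{-s/d_0}\min\{N,M\}^{(s/d_0-1/2)_+}$, uniformly in $N$ and $d$. This order is optimal up to a power of $\log N$ for all $N$ and $d$, even for networks with dense, unbounded weights. It is exact when $s\le d_0/2$, when $N\le M/2$, and when $N$ is large. The best constant in the rate $N^{-s/d_0}$ therefore has exact order $d^{(s-d_0/2)_+}$. For $1\le p<2$ we obtain the same order, up to logarithms, for localized networks.

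**Keywords:** shallow neural networks; additive Besov classes; ambient dimension; lower bounds; ANOVA decomposition

**MSC:** 41A25; 41A46; 41A63; 46E35; 68T07

## 1. Introduction

A shallow network with $N$ units approximates a function of $d$ variables and smoothness $s$ at a rate no better than about $N^{-s/d}$ in the worst case. If the target is a sum of functions of $d_0$ variables, the exponent improves to $s/d_0$ and the ambient dimension moves into the constant. Such models are used when $d$ is large, so this constant largely decides how many units are needed. The present paper determines it.

In fixed dimension the direct theory is well developed for the activation $\mathrm{ReLU}^k$. The rate $N^{-s/d}$ for $s<k+(d+1)/2$ is due to Petrushev [1] in $L^2$, to Yang and Zhou [2] in $L^\infty$, and to Mao, Siegel and Xu [3] for $2\le p\le\infty$. The last two works build on the variation-space estimates of [4,5]. For unrestricted weights, counting sign patterns gives the lower bound $(N\log N)^{-s/d}$ [3,6]. Wang [7] obtains sharp exponents on critical Besov classes under a bound on the outer coefficients. The constants in these results depend on $d$ in an unspecified way.

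Additive structure has been studied mainly in statistics [8,9]. For $d_0=1$, Yuan and Zhou [9] found a phase transition in the minimax risk, which for summable component norms occurs at smoothness $1/2$. The closest approximation result is Theorem 6 of Chen and Wang [10]. Put $M=\binom d{d_0}$. For $\mathrm{ReLU}^k$ on the unit cube, with $0<s<k+1$ and $N\gtrsim\kappa M$, it bounds the error on the additive class $\mathcal S^s_{d_0}$ by a multiple of

$$(\kappa M)^{s/d_0}N^{-s/d_0},\qquad \kappa\asymp d. \tag{1}$$

The approximants there are localized networks, which are sums of products of shallow networks. No lower bound is given.

We replace (1) by

$$R(N,d):=N^{-s/d_0}\min\{N,M\}^{(s/d_0-1/2)_+}, \tag{2}$$

with constants independent of both $N$ and $d$. The first result, Theorem 5, is the direct estimate. For $2\le p<\infty$ it uses ordinary shallow networks and holds for every $N\ge1$ in the larger range $s<k+(d_0+1)/2$. For $p<2$ it uses products. The second result, Theorem 6, shows that (2) is optimal up to logarithms for all $N$ and $d$, even when products are allowed. The third result, Theorem 7, removes the logarithm for shallow networks of large width. These are combined in the main result, Theorem 8. In particular, for $2\le p<\infty$ the worst-case error $e_N$ of shallow networks satisfies

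$$\liminf_{N\to\infty}N^{s/d_0}e_N\asymp\sup_{N\ge1}N^{s/d_0}e_N\asymp d^{(s-d_0/2)_+}. \tag{3}$$

The constant in (1) has order $d^{s+s/d_0}$. For pairwise interactions of smoothness one, for example, the bound $d^{3/2}N^{-1/2}$ becomes the exact order $N^{-1/2}$.

### What Is New: Cancellation across Faces and Lower Bounds for Dense Networks

In [10] the errors on the $M$ coordinate faces are added by the triangle inequality. We arrange for them to add in squares. The tools are known: Hoeffding's ANOVA decomposition [11], Maurey's sampling argument [12], and the debiasing of Rhee and Glynn [13]. The estimate on a single face is taken from [3].

The lower bounds are the main contribution. A unit has $d+2$ parameters and might serve many faces at once, so a direct parameter count loses a factor $d$ in the width. A similar obstacle is noted, for a different problem, in [14]. We overcome it in three ways. For general $N$, we sample on a random affine subspace of logarithmic dimension before counting sign patterns as in [6]. For small $N$, we use an $L^2$ version of Sylvester's catalecticant rank bound [15]. For large $N$, we separate the units by direction and show that the faces must divide the width among themselves. On each face we then use the classical fact that a measure with few atoms has a moment matrix of low rank. Localization in direction and bias also appears in [7], for bounded coefficients.

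Two limitations should be stated. For $s>d_0/2$ and intermediate widths, and for $p<2$, a logarithmic gap remains. The case $p=\infty$, which [10] includes, is not treated, and Remark 2 shows that (2) fails there for shallow networks.

Section 2 contains the definitions and the cited results. Section 3 proves the direct estimates. Section 4 proves the lower bounds and the main theorem.

## 2. Preliminaries

Fix integers $k,d_0\ge1$ and parameters $s>0$, $1\le p<\infty$, $0<q\le\infty$. Let $d\ge d_0$, $I=(-\frac12,\frac12)$, $\Omega=I^d$ and $\sigma(t)=\max\{t,0\}^k$. We abbreviate

$$n=d_0,\qquad \alpha=s/n,\qquad s_*=k+(n+1)/2,\qquad \alpha_*=s_*/n>1/2.$$

A *face* is a subset of $\{1,\dots,d\}$ with $n$ elements. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $k,s,p,q,n$, and never on $d$ or $N$. We write $\|\cdot\|_F$ for the Frobenius norm and $\widehat u(\xi)=\int u(x)e^{-ix\cdot\xi}dx$.

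**Definition 1 (Network classes).** The class $\mathcal N_N$ consists of the functions $\sum_{j=1}^Na_j\sigma(w_j\cdot x-b_j)$ with arbitrary $a_j,b_j\in\mathbb R$ and $w_j\in\mathbb R^d$. The class $\mathcal P_N$ consists of all sums of products of such networks that use at most $N$ units in total.

Thus $\mathcal P_N$ contains both $\mathcal N_N$ and the localized class of [10] (Def. 2).

**Definition 2 (Besov norm).** Let $r=\lfloor s\rfloor+1$, and let $\omega_r$ be the modulus of smoothness of order $r$ on $I^n$. Put

$$\|u\|_{B^s_{p,q}}=\|u\|_p+\big\|t^{-s}\omega_r(u,t)_p\big\|_{L^q((0,1),dt/t)}.$$

For smooth $u$, the modulus is bounded by a multiple of $\|u\|_p$ and by a multiple of $t^r\sum_{|\beta|=r}\|\partial^\beta u\|_p$. Splitting at $t=1/\lambda$ gives

$$\|u\|_{B^s_{p,q}}\lesssim\lambda^s\sum_{|\beta|\le r}\lambda^{-|\beta|}\|\partial^\beta u\|_p,\qquad\lambda\ge1. \tag{4}$$

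**Definition 3 (Additive class and worst-case errors).** Let $\|f\|_{\mathcal S}$ be the infimum of $\sum_T\|g_T\|_{B^s_{p,q}}$ over all representations $f(x)=\sum_Tg_T(x_T)$, where $T$ runs over the faces. Define

$$e_N=\sup_{\|f\|_{\mathcal S}\le1}\inf_{g\in\mathcal N_N}\|f-g\|_{L^p(\Omega)},\qquad e_N^\pi=\sup_{\|f\|_{\mathcal S}\le1}\inf_{g\in\mathcal P_N}\|f-g\|_{L^p(\Omega)}.$$

Clearly $e^\pi_N\le e_N$. The seminorm used in [10] is discussed in Remark 1. We use the following four results from the literature.

**Theorem 1 (One face; [3], Cor. 1).** *For $u\in H^{s_*}(I^n)$ and an integer $\nu\ge1$, there is a shallow network $G$ in $n$ variables, with $\nu$ units, such that $\|u-G\|_{L^\infty(I^n)}\lesssim\nu^{-\alpha_*}\|u\|_{H^{s_*}}$.*

The result is stated in [3] on a ball. It passes to the cube by extension and dilation.

**Theorem 2 (Besov decompositions; [16]).** *Let $\|u\|_{B^s_{p,\infty}(I^n)}\le1$.*

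*(i) If $p\ge2$, $s<s_*$ and $\nu\ge1$, there is $\tilde u$ with $\|u-\tilde u\|_p\lesssim\nu^{-\alpha}$ and $\|\tilde u\|_{H^{s_*}}\lesssim\nu^{\alpha_*-\alpha}$.*

*(ii) If $s<k+1$, then $u=\sum_{j\ge0}\sum_lc_{j,l}B_{j,l}$ in $L^p$, with $\|(c_{j,l})_l\|_{\ell^p}\lesssim2^{j(n/p-s)}$. Here the $B_{j,l}$ are the $O(2^{jn})$ tensor-product B-splines of coordinate degree $k$ and mesh $2^{-j}$.*

Part (i) follows from $B^s_{p,\infty}=(L^p,B^{s_*}_{p,2})_{s/s_*,\infty}$ and $B^{s_*}_{p,2}\subset B^{s_*}_{2,2}=H^{s_*}$. In (ii), bounded overlap gives $\|\sum_lc_lB_{j,l}\|_t\lesssim2^{-jn/t}\|c\|_{\ell^t}$ for $t\ge1$.

**Theorem 3 (Square-sum inequalities; [17], and [18], Ch. 9).** *Let $2\le p<\infty$. Martingale differences $D_i$ satisfy $\|\sum D_i\|_p^2\le C_p\sum\|D_i\|_p^2$. Independent centered random elements $X_i$ of $L^p$ satisfy $\mathbb E\|\sum X_i\|_p^2\le C_p\sum\mathbb E\|X_i\|_p^2$.*

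**Theorem 4 (Sign patterns; [19,20]).** *A family of $V\ge P$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables takes at most $(8e\Delta V/P)^P$ sign patterns in $\{-1,0,1\}^V$.*

We also use an elementary fact. If a matrix $A$ has $K$ singular values equal to $a$, and $B$ has rank at most $N$, then

$$\|A-B\|_F^2\ge a^2(K-N). \tag{5}$$

## 3. The Construction: Cancellation across Faces and the Direct Estimate

Lemma 1 splits the target into components whose errors add in squares. Lemma 2 distributes the width among them. Theorem 5 then realizes the cancellation by a network.

Let $E_i$ denote averaging over $x_i\in I$, and put $P_S=\prod_{i\in S}(\mathrm{Id}-E_i)\prod_{i\notin S}E_i$. In this section $S$ runs over the subsets of $\{1,\dots,d\}$ with at most $n$ elements. Their number $M'$ lies between $M$ and $2^nM$. A function of $x_S$ is regarded as a function on $I^n$ by fixing a face that contains $S$.

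**Lemma 1 (ANOVA components).**

*(i) The projections $P_S$ are bounded on $L^p(I^n)$, $B^s_{p,\infty}(I^n)$ and $H^{s_*}(I^n)$. If $\|f\|_{\mathcal S}<\infty$, then $f=\sum_SP_Sf$ and $\sum_S\|P_Sf\|_{B^s_{p,\infty}}\lesssim\|f\|_{\mathcal S}$.*

*(ii) If $p\ge2$ and $u_S=P_Su_S$ for all $S$, then $\|\sum_Su_S\|_p^2\lesssim\sum_S\|u_S\|_p^2$.*

**Proof of Lemma 1.** (i) Let $h'$ be the vector $h$ with its $i$th entry set to zero. Then $\Delta_h^rE_iu=E_i\Delta_{h'}^ru$ wherever the left side is defined. By Jensen's inequality, $E_i$ increases neither the $L^p$ norm nor any modulus of smoothness. This proves boundedness. For the second assertion, write $g_T=\sum_{S\subset T}P_Sg_T$, use $B^s_{p,q}\subset B^s_{p,\infty}$, and sum over $T$.

(ii) It suffices to treat sets of one cardinality. Group them by their largest element. The group sums are martingale differences for the filtration generated by $x_1,x_2,\dots$, so Theorem 3 applies. Within each group, put the common largest coordinate into the initial $\sigma$-field, and group by the next largest element. After at most $n$ such steps each group has one term. $\square$

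**Lemma 2 (Width allocation).** *Let $a_S\ge0$ with $\sum a_S\le1$. Put $\nu_S=\lfloor N(a_S+1/M')/2\rfloor$ and $\varepsilon_S=a_S(1+\nu_S)^{-\alpha}$. Then $\sum\nu_S\le N$ and $\sum\varepsilon_S^2\lesssim R(N,d)^2$.*

**Proof of Lemma 2.** The first bound is immediate. For the second, note that $1+\nu_S\ge\frac12\max\{Na_S,N/M',1\}$. If $\alpha\le1/2$, then $\sum\varepsilon_S^2\lesssim N^{-2\alpha}\sum a_S^{2-2\alpha}\le N^{-2\alpha}$. If $\alpha>1/2$, then

$$\sum_S\varepsilon_S^2\lesssim\sum_S\frac{a_S}{N}\max\{1,N/M\}^{1-2\alpha}\le R(N,d)^2.\qquad\square$$

**Theorem 5 (Direct estimate, uniform in the dimension).** *Let $d\ge d_0$ and $N\ge1$.*

*(i) If $2\le p<\infty$ and $s<k+(d_0+1)/2$, then $e_N\lesssim R(N,d)$.*

*(ii) If $1\le p<2$, $s<k+1$ and $(p,s)\ne(1,d_0/2)$, then $e_N^\pi\lesssim R(N,d)$.*

**Proof of Theorem 5.** Changing $N$ by a bounded factor changes $R(N,d)$ by a bounded factor, and the zero network suffices for bounded $N$. We may therefore use $O(N)$ units. Put $f_S=P_Sf$ and $a_S=\|f_S\|_{B^s_{p,\infty}}$. By Lemma 1 we may assume $\sum a_S\le1$. Take $\nu_S$ and $\varepsilon_S$ from Lemma 2.

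(i) We first smooth the components. If $\nu_S=0$, put $\tilde f_S=0$. Otherwise apply Theorem 2(i) to $f_S$ with $\nu=\nu_S$, and let $\tilde f_S$ be the image of the result under $P_S$. In both cases $\|f_S-\tilde f_S\|_p\lesssim\varepsilon_S$ and $\|\tilde f_S\|_{H^{s_*}}\lesssim\nu_S^{\alpha_*}\varepsilon_S$. Lemmas 1(ii) and 2 give

$$\Big\|f-\sum_S\tilde f_S\Big\|_p\lesssim R(N,d). \tag{6}$$

The projections $P_S$ do not preserve shallow networks, so we obtain the remaining cancellation by randomization. For $\nu_S\ge1$ and $j\ge0$, Theorem 1 gives $G_{S,j}\in\mathcal N_{2^j\nu_S}$ with $\|\tilde f_S-G_{S,j}\|_\infty\lesssim2^{-j\alpha_*}\varepsilon_S$. Fix $1<\lambda<2\alpha_*$. Independently for each $S$, draw an integer $j\ge1$ with probability $\pi_j=(2^\lambda-1)2^{-\lambda j}$, and put

$$G_S=G_{S,0}+\pi_j^{-1}(G_{S,j}-G_{S,j-1}).$$

Put $G_S=0$ if $\nu_S=0$. The expectation telescopes, so $\mathbb EG_S=\tilde f_S$. Moreover,

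$$\mathbb E\|G_S-\tilde f_S\|_p^2\lesssim\varepsilon_S^2\sum_{j\ge0}2^{(\lambda-2\alpha_*)j}\lesssim\varepsilon_S^2,$$

and the expected width of $G_S$ is $\lesssim\nu_S\sum_{j\ge0}2^{(1-\lambda)j}\lesssim\nu_S$. By Theorem 3 and Markov's inequality, some realization has total width $O(N)$ and satisfies $\|\sum_S(G_S-\tilde f_S)\|_p\lesssim R(N,d)$. Together with (6), this proves (i).

(ii) Expand each $f_S$ by Theorem 2(ii). Each $B_{j,l}$, and also each $P_SB_{j,l}$, is a product of $n$ univariate networks with at most $k+3$ units each. It therefore suffices to use $O(N)$ such functions.

Suppose $\alpha<1/2$. Discarding all levels with $2^{jn}>N$ costs $O(N^{-\alpha})$ in $L^p$. By Hölder's inequality, the $L^2$ norms of the individual remaining terms add up to at most a multiple of

$$\sum_Sa_S\sum_{2^{jn}\le N}2^{j(n/2-s)}\lesssim N^{1/2-\alpha}.$$

Draw $N$ terms independently, with probabilities proportional to their $L^2$ norms. Divide each by its probability and take the average. The result is unbiased, and its mean square $L^2$ error is $\lesssim N^{-1}N^{1-2\alpha}=R(N,d)^2$.

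Suppose $\alpha\ge1/2$. By hypothesis, $\delta:=1/p-1/2<\alpha$. Fix $\epsilon>0$ with $\epsilon\delta<n(\alpha-\delta)$. For $\nu_S\ge1$ choose $j_0$ with $2^{j_0n}\le\nu_S<2^{(j_0+1)n}$. Keep all levels $j\le j_0$, and on each level $j>j_0$ keep the $\lfloor\nu_S2^{-\epsilon(j-j_0)}\rfloor$ largest coefficients. This retains $O(\nu_S)$ terms. After the $\nu$ largest entries of a sequence $c$ are removed, its $\ell^2$ norm is at most $(\nu+1)^{-\delta}\|c\|_{\ell^p}$. Hence the $L^2$ error is at most a multiple of

$$a_S\nu_S^{-\delta}\sum_{j>j_0}2^{-jn(\alpha-\delta)}2^{\epsilon\delta(j-j_0)}\lesssim\varepsilon_S.$$

For $\nu_S=0$ keep nothing, since $\|f_S\|_2\lesssim a_S\sum_j2^{-jn(\alpha-\delta)}\lesssim\varepsilon_S$. Now apply $P_S$ to the approximant of $f_S$. Lemma 1(ii) in $L^2$ and Lemma 2 bound the total error by a multiple of $R(N,d)$ in $L^2$, and hence in $L^p$. $\square$

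**Remark 1 (The conventions of [10]).** The improvement over (1) does not come from a change of conventions.

(a) If $s<k+1$, Whitney's inequality gives a polynomial of degree at most $k$ whose subtraction from $g_T$ leaves a function with norm $\lesssim|g_T|_{B^s_{p,q}}$. Each such polynomial is a network with $O(1)$ units. Thus Theorem 5 holds with the additive seminorm once $N$ exceeds a constant multiple of $M$.

(b) The activations in [10] generate a cardinal B-spline with boundedly many units. On a bounded interval, $\mathrm{ReLU}^k$ is a multiple of a dilate of the B-spline of degree $k$. Hence Theorem 5 holds for these activations too.

(c) The size in [10] also charges for constant factors in a product, which is the origin of $\kappa$. Part (i) uses no products. Under that convention the bound in (ii) is multiplied by $\kappa^\alpha$, and it still improves (1) by the factor $M^{\min\{\alpha,1/2\}}$.

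## 4. Optimality: Lower Bounds and the Sharp Constant

The lower bounds in Sections 4.1–4.3 hold for every $s>0$.

### 4.1. All Widths: Sampling on a Subspace of Logarithmic Dimension

The following construction adapts the familiar use of subset sums to produce pairwise independent variables.

**Lemma 3 (Low-dimensional samples).** *Let $D\ge1$, $Y=\{-1,1\}^D$ and $L=2D$. There are a random set $J\subset\{1,\dots,d\}$, containing each index independently with probability $1/2$, and a random affine map $X:\mathbb R^D\to\mathbb R^d$, with the following properties.*

*(i) For each $y\in Y$, the point $X(y)$ is uniform on $\Omega$.*

*(ii) Given $J$, for distinct $y,y'\in Y$ the vector $L(X(y)-X(y'))_J$ is uniform modulo $\mathbb Z^J$.*

*(iii) Suppose $2^D\ge N(D+2)$. For every realization of $X$ and every $v\in\mathbb R^Y$, the vectors $(g(X(y))-v_y)_{y\in Y}$ with $g\in\mathcal P_N$ have at most $\exp(C_kND^2)$ sign patterns.*

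**Proof of Lemma 3.** We construct the coordinates independently. For $i\in J$, put $X_i(y)=z_i+A_i\cdot y/L$, where $z_i$ is uniform on $[-\frac14,\frac14]$ and $A_i$ is independent and uniform on $I^D$. This variable lies in $I$ and has a density $\rho\le2$ that does not depend on $y\in Y$. For $i\notin J$, let $X_i$ be constant in $y$, with density $2-\rho$ on $I$. The mixture is uniform, which proves (i).

If $y_l\ne y'_l$, then $A_i\cdot(y-y')$ has the independent summand $\pm2A_{i,l}$, which is uniform modulo one. This proves (ii).

For (iii), there are at most $3^N$ ways to group a list of $N$ units into consecutive factors and terms. Fix one. A unit composed with $X$ has the form $a\sigma(u\cdot y-b)$ with $u\in\mathbb R^D$, so there are $P=N(D+2)$ parameters. By Theorem 4, the $N2^D$ arguments of the units have at most $(8e2^D)^P$ sign patterns. For each of these, the $2^D$ values $g(X(y))-v_y$ are fixed polynomials of degree at most $(k+1)N$ in the parameters. They have at most $(8e(k+1)2^D)^P$ sign patterns. Multiplying the three counts proves (iii). $\square$

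**Theorem 6 (Lower bound for all widths and dimensions).** *For $1\le p<\infty$, $d\ge d_0$ and $N\ge1$,*

$$e_N\ge e_N^\pi\gtrsim R(N,d)\,(\log2N)^{-s-2s/d_0}.$$

**Proof of Theorem 6.** We first define a random target. Let $K=1$ if $\alpha\le1/2$, and $K=\min\{N,M\}$ otherwise. Fix $K$ faces. Let $V=2^D$ be the least power of two with $V\ge C_0N\log^2(2N)$. Choose $C_0=C_0(k)$ so large that $V\ge\max\{24,N(D+2)\}$ and $C_kND^2\le V/20$. Let $m$ be the least integer with $2^{-n-1}Km^n\ge6400V$. Since $K\le N$, we have $Km^n\asymp N\log^2(2N)$.

Let $\Lambda$ be the set of the $Km^n$ vectors in $\{0,\dots,m\}^d$ whose support is one of the chosen faces. With $L=2D$ and independent standard Gaussian coefficients, put

$$f(x)=\sum_{\ell\in\Lambda}\big(\xi_\ell\cos(2\pi L\ell\cdot x)+\xi'_\ell\sin(2\pi L\ell\cdot x)\big).$$

At each point, a derivative of order $j$ of the sum over one face is Gaussian with variance $\lesssim(Lm)^{2j}m^n$. Hence (4) gives

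$$\mathbb E\|f\|_{\mathcal S}\lesssim K(Lm)^sm^{n/2}. \tag{7}$$

Next take $(J,X)$ from Lemma 3, independent of $f$. By part (i) of that lemma,

$$\mathbb E\inf_{g\in\mathcal P_N}\|f-g\|_1\ge\mathbb E\inf_{g\in\mathcal P_N}\frac1V\sum_{y\in Y}|(f-g)(X(y))|. \tag{8}$$

Let $f_J$ be the part of $f$ formed by those $\ell\in\Lambda$ supported in $J$, and let $W$ be the number of such $\ell$. We have $\mathbb EW=2^{-n}Km^n$ and $W\le Km^n$. Therefore $W\ge2^{-n-1}Km^n$ with probability at least $2^{-n-1}$. Condition on such a set $J$.

Given $X$, the vector $Z=W^{-1/2}(f_J(X(y)))_y$ is Gaussian with covariance

$$\Gamma_{yy'}=\frac1W\sum_{\ell\in\Lambda,\ \operatorname{supp}\ell\subset J}\cos\big(2\pi L\ell\cdot(X(y)-X(y'))\big).$$

The diagonal entries equal one. By Lemma 3(ii), each other entry has mean square $1/(2W)$. Realize $Z=\Gamma^{1/2}\gamma$, where $\gamma$ is a standard Gaussian vector independent of $X$ and $f-f_J$. Since $|\sqrt t-1|\le|t-1|$ for $t\ge0$,

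$$\mathbb E\|Z-\gamma\|_{\ell^1}\le\big(V\,\mathbb E\|\Gamma-\mathrm{Id}\|_F^2\big)^{1/2}\le V(V/W)^{1/2}\le V/80. \tag{9}$$

Now fix $X$ and $f-f_J$. Let $\mathcal M$ be the set of vectors $W^{-1/2}((g-f+f_J)(X(y)))_y$ with $g\in\mathcal P_N$. It has at most $e^{V/20}$ sign patterns. For a given pattern, call $y$ a mismatch if $|\gamma_y|\ge1/2$ and the sign of $\gamma_y$ differs from the pattern at $y$. Mismatches are independent, and each has probability at least $0.3$. By Hoeffding's inequality, fewer than $V/10$ of them occur with probability at most $e^{-0.08V}$.

Thus, with probability at least $1-e^{-0.03V}\ge1/2$, every pattern has at least $V/10$ mismatches. It follows that $\mathbb E\operatorname{dist}_{\ell^1}(\gamma,\mathcal M)\ge V/40$, and by (9), $\mathbb E\operatorname{dist}_{\ell^1}(Z,\mathcal M)\ge V/80$.

The right side of (8) is therefore $\gtrsim(Km^n)^{1/2}$. The left side is at most $e_N^\pi\,\mathbb E\|f\|_{\mathcal S}$. By (7),

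$$e_N^\pi\gtrsim K^{-1/2}(Lm)^{-s}\asymp K^{\alpha-1/2}N^{-\alpha}(\log2N)^{-s-2\alpha}.\qquad\square$$

### 4.2. Small Widths: A Rank Bound across Faces

**Lemma 4 (Fewer units than faces).** *If $p\ge2$ and $N\le M/2$, then $e_N\gtrsim N^{-1/2}$.*

**Proof of Lemma 4.** Write $x^T=\prod_{i\in T}x_i$ and $\partial^T=\prod_{i\in T}\partial_i$. Fix a family $\mathcal T$ of $2N$ faces and put $f=\sum_{T\in\mathcal T}(x^T)^2$. Then $\|f\|_{\mathcal S}\lesssim N$.

Let $\lambda=(3/4)^{1/n}$. Choose an even probability density $\rho=\eta^2$ with $\eta\in C_c^\infty(I)$ and $\lambda\rho\le1$. A uniform point of $\Omega$ can be generated as follows. Put each index into a set $J$ independently with probability $\lambda$. Draw $x_i$ from $\rho$ if $i\in J$, and from $(1-\lambda\rho)/(1-\lambda)$ otherwise.

Fix $J$ and the coordinates outside $J$, and let $\rho_J=\prod_{i\in J}\rho(x_i)$. Let $K_J$ be the number of faces of $\mathcal T$ contained in $J$. For two such faces $S,T$, define

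$$B_{S,T}(h)=\int h\,\partial^S(x^T\rho_J)\,dx_J.$$

The function $\partial^S(x^T\rho_J)/\rho_J$ is a product of one factor for each index of $S\cup T$. Each factor is $t$, $\rho'/\rho$ or $(t\rho)'/\rho$, and these lie in $L^2(\rho)$ and have mean zero. Pairs with different unions therefore give orthogonal functions in $L^2(\rho_J)$. At most $9^n$ pairs share a union, so Bessel's inequality gives $\|B(h)\|_F\lesssim\|h\|_{L^2(\rho_J)}$.

Integration by parts shows that $B(f)=(-2\int t^2\rho)^n\,\mathrm{Id}$. For a single unit, the entry $B_{S,T}$ is $w^S$ times a quantity depending only on $T$, because $\partial^S\sigma(w\cdot x-b)=w^S\sigma^{(n)}(w\cdot x-b)$ in distributions. (The matrix is zero if $w_J=0$.) Hence $B(g)$ has rank at most $N$ for $g\in\mathcal N_N$.

By (5), $\|f-g\|^2_{L^2(\rho_J)}\gtrsim K_J-N$. Since $\mathbb EK_J=3N/2$, averaging gives $\|f-g\|_{L^2(\Omega)}^2\gtrsim N$. Dividing by $\|f\|_{\mathcal S}^2$ completes the proof. $\square$

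### 4.3. Large Widths: Separation of the Faces

When $N\to\infty$ with $d$ fixed, the logarithm in Theorem 6 hides the dependence on $d$. To remove it we separate the faces by Fourier multipliers. These are not local, and the outer coefficients are unbounded, so we first need a lemma that controls the tails.

Let $\mathcal H$ be the open set of pairs $(w,b)\in\mathbb S^{d-1}\times\mathbb R$ whose hyperplane $w\cdot x=b$ meets $\Omega$.

**Lemma 5 (Smooth functionals of the coefficients).** *Let $\mathcal K\subset\mathcal H$ be compact. Let $F\in C^{k+2}$ be supported in $\mathcal K$ and satisfy $F(-w,-b)=(-1)^{k+1}F(w,b)$. If $g=a_0+\sum_{j=1}^Na_j\sigma(w_j\cdot x-b_j)$ with $|w_j|=1$, then*

$$\Big|\sum_{j=1}^Na_jF(w_j,b_j)\Big|\le C(d,k,\mathcal K)\,N^{3k+4}\|F\|_{C^{k+2}}\|g\|_{L^1(\Omega)}.$$

**Proof of Lemma 5.** Constants in this proof may depend on $d,k,\mathcal K$. By homogeneity, assume $\|F\|_{C^{k+2}}\le1$ and $\|g\|_1\le1$.

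*Step 1: local coordinates.* An even partition of unity and a rigid motion reduce the lemma to the following situation. We have coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and $\Omega$ contains $(-4\varrho,4\varrho)\times B$, where $B=\{|y|<\varrho\}$ and $\varrho\le1$. The hyperplanes in the support of $F$ are graphs $t=\theta\cdot(1,y)$ with $\theta\in\mathbb R^d$ and $|\theta|\le\varrho/2$.

Let $w_t$ denote the $t$-component of $w$. Since $\sigma(t)+(-1)^k\sigma(-t)=t^k$, a unit with $w_t\ne0$ satisfies

$$\sigma(w\cdot x-b)\equiv w_t^k\operatorname{sgn}(w_t)\,\sigma\big((w\cdot x-b)/w_t\big) \tag{10}$$

modulo polynomials of degree at most $k$. Thus the $j$th term of $g$ becomes $c_j\sigma(t-\theta_j\cdot(1,y))$. By the parity assumption, $a_jF(w_j,b_j)=c_j\tilde F(\theta_j)$, where $\tilde F$ is supported in $|\theta|\le\varrho/2$ and $\|\tilde F\|_{C^{k+2}}\le C$. Units with $w_t=0$ contribute neither to the sum in the lemma nor to $\partial_t^{k+1}g$. Integration by parts gives

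$$\Big|\sum_jc_j\varphi(\theta_j\cdot(1,y))\Big|\le\|\varphi^{(k+1)}\|_\infty\int_{-4\varrho}^{4\varrho}|g(t,y)|\,dt \tag{11}$$

for $y\in B$ and $\varphi\in C_c^\infty(-4\varrho,4\varrho)$.

For $\vartheta\ne0$, the set of $y\in B$ with $|\vartheta\cdot(1,y)|\le\epsilon|\vartheta|$ has relative measure at most $C\epsilon$. By a union bound and Markov's inequality, there is a set $G\subset B$ of relative measure at least $1/2$ on which the integral in (11) is at most $C$ and

$$|(\theta_i-\theta_j)\cdot(1,y)|\ge cN^{-2}|\theta_i-\theta_j|\quad\text{for all }i,j, \tag{12}$$

with $0<c\le1$.

*Step 2: moments of a cluster.* For $0<\delta\le\delta_0:=\varrho/(2N)$, join $i$ and $j$ when $|\theta_i-\theta_j|\le\delta$. Call the connected components $\delta$-clusters. Each has diameter at most $N\delta$. We consider only clusters contained in a $\delta_0$-cluster that meets the support of $\tilde F$. Their points satisfy $|\theta_j|\le\varrho$. Choose a base point $\theta_Z$ in each such cluster $Z$.

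Fix a $\delta$-cluster $Z$ and $y\in G$. Take a smooth cutoff $\varphi_0$ that equals one at the points $\theta_j\cdot(1,y)$ with $j\in Z$, is supported within $c\delta/(2N^2)$ of them, and satisfies $\|\varphi_0^{(i)}\|_\infty\le C(N^2/\delta)^i$ for $i\le k+1$. By (12), it vanishes at $\theta_j\cdot(1,y)$ for every $j\notin Z$. For $0\le l\le k+1$, apply (11) to $\varphi(t)=\varphi_0(t)(t-\theta_Z\cdot(1,y))^l$. This gives

$$\Big|\sum_{j\in Z}c_j\big((\theta_j-\theta_Z)\cdot(1,y)\big)^l\Big|\le C(N^2/\delta)^{k+1}(N\delta)^l,\qquad y\in G.$$

The sum is a polynomial in $y$ of degree at most $l$. By the multivariate Remez inequality [21], the coefficients of such a polynomial are bounded by a constant times its supremum on any subset of $B$ of relative measure $1/2$. Here the coefficients are, up to multinomial factors, the moments of order $l$. Hence

$$\Big|\sum_{j\in Z}c_j(\theta_j-\theta_Z)^\beta\Big|\le C(N^2/\delta)^{k+1}(N\delta)^{|\beta|},\qquad|\beta|\le k+1. \tag{13}$$

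*Step 3: summation over scales.* Let $F_Z$ be the Taylor polynomial of $\tilde F$ of degree $k+1$ at $\theta_Z$. Put $\Sigma_\delta=\sum_Z\sum_{j\in Z}c_jF_Z(\theta_j)$, where $Z$ runs over the $\delta$-clusters under consideration. By (13), $|\Sigma_{\delta_0}|\le CN^{3k+4}$.

Let $Z'\subset Z$ be a $\delta/2$-cluster. The coefficients of order $l$ of $F_Z-F_{Z'}$, expanded at $\theta_{Z'}$, are $O((N\delta)^{k+2-l})$. Applying (13) to the at most $N$ clusters $Z'$ gives

$$|\Sigma_\delta-\Sigma_{\delta/2}|\le CN(N^2/\delta)^{k+1}(N\delta)^{k+2}=CN^{3k+5}\delta.$$

For small $\delta$, each cluster consists of coincident points, and then $\Sigma_\delta=\sum_jc_j\tilde F(\theta_j)$. Summing over $\delta=2^{-i}\delta_0$ proves the lemma. $\square$

The next lemma concerns one face, with coordinates $(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix a complex Schwartz function $\phi$ with $\widehat\phi\in C_c^\infty(6,14)$ and $\widehat\phi=1$ on $[7,13]$. For an integer $m\ge1$, put

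$$\varepsilon_0=\frac1{24n},\qquad\Theta_m=\frac{2\pi}m\mathbb Z^n\cap[\varepsilon_0,2\varepsilon_0]^n,\qquad Q=\big(-\tfrac14,\tfrac14\big)^n.$$

For large $m$ we have $\#\Theta_m\asymp m^n$. We write $O(m^{-\infty})$ for a quantity that is $O(m^{-a})$ for every $a$.

**Lemma 6 (Rank bound on one face).** *Let $A>0$ and $m\ge m_0(A,n)$. Let $\mu=\sum_{\theta\in\Theta_m}\epsilon_\theta\delta_\theta+\mu'$, where $\epsilon_\theta=\pm1$ and $\mu'$ is a linear combination of at most $N'$ point masses on $\mathbb R^n$. Suppose $|\widehat\mu(\zeta)|\le m^A(1+|\zeta|)^A$ for all $\zeta$. Then*

$$H(t,y)=\int\phi\big(m(t-\theta\cdot(1,y))\big)\,d\mu(\theta) \tag{14}$$

*satisfies $\|H\|^2_{L^2(Q)}\ge c_n\,m^{-1}(\#\Theta_m-N'-1)$, where $c_n>0$ depends only on $n$.*

**Proof of Lemma 6.** Fix $\chi\in C_c^\infty((0,3\varepsilon_0)^n)$ with $\chi=1$ on $[\varepsilon_0,2\varepsilon_0]^n$. Fix $\psi\in C_c^\infty(7,13)$ with $\psi=1$ on $[8,12]$. Put $\zeta_0=(10m,0,\dots,0)$ and $\mathcal Z=\zeta_0+\{-m,\dots,m\}^n$. We first prove

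$$\sum_{\zeta\in\mathcal Z}|\widehat{\chi\mu}(\zeta)|^2\le C_nm^{n+1}\|H\|^2_{L^2(Q)}+1. \tag{15}$$

The Fourier transform of $H$ in $t$ is $m^{-1}\widehat\phi(\tau/m)\widehat\mu(\tau,\tau y)$. By inversion, $|H(t,y)|=O(m^{2A})$ for all $t$ and all $|y|_\infty\le1/4$.

We have $\widehat{\chi\mu}(\zeta)=(2\pi)^{-n}\int\widehat\chi(\zeta-\zeta')\widehat\mu(\zeta')\,d\zeta'$. Write $\zeta'=\tau(1,y)$ and insert the factor $\psi(\tau/m)\mathbf 1_{|y|_\infty\le1/4}$. This factor equals one on $\zeta_0+[-2m,2m]^n$. Since $\widehat\chi$ decays rapidly, the insertion changes the integral by $O(m^{-\infty})$, uniformly for $\zeta\in\mathcal Z$. The new integral is

$$m\int_{|y|_\infty\le1/4}\int_{\mathbb R}H(t,y)\Big[\int\widehat\chi(\zeta-\tau(1,y))\,\psi(\tau/m)\,\tau^{n-1}e^{-i\tau t}d\tau\Big]dt\,dy.$$

Let $\Psi$ be the Fourier transform of $\tau^{n-1}\psi(\tau)$, which is a Schwartz function. The bracket equals

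$$m^n\int\chi(\theta)e^{-i\zeta\cdot\theta}\,\Psi\big(m(t-\theta\cdot(1,y))\big)\,d\theta.$$

On the support of $\chi$ we have $|\theta\cdot(1,y)|\le1/8$. The range $|t|\ge1/4$ therefore contributes $O(m^{-\infty})$. Consequently $\widehat{\chi\mu}=(2\pi)^{-n}\widehat\chi*U+O(m^{-\infty})$ on $\mathcal Z$, where

$$U(\tau,\tau y)=m\,\psi(\tau/m)\int(\mathbf 1_QH)(t,y)\,e^{-i\tau t}dt.$$

Plancherel's theorem in $t$, with the Jacobian $\tau^{n-1}$, gives $\|U\|_2^2\le C_nm^{n+1}\|H\|_{L^2(Q)}^2$. Also $|\widehat\chi*U|^2\le\|\widehat\chi\|_1(|\widehat\chi|*|U|^2)$, and the integer translates of $|\widehat\chi|$ have a bounded sum. This proves (15) for large $m$.

Now form the matrix with entries $\widehat{\chi\mu}(\zeta_0+l-l')$, where $l,l'\in\{0,\dots,m-1\}^n$. With $v_\theta=(e^{-il\cdot\theta})_l$, this matrix equals

$$\int\chi(\theta)e^{-i\zeta_0\cdot\theta}\,v_\theta v_\theta^*\,d\mu(\theta).$$

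The vectors $v_\theta$ with $\theta\in\Theta_m$ are orthogonal and have squared norm $m^n$. The first part of $\mu$ thus contributes a matrix with $\#\Theta_m$ singular values equal to $m^n$. The contribution of $\mu'$ has rank at most $N'$. Each difference $l-l'$ occurs at most $m^n$ times, so (5) and (15) give

$$m^{2n}(\#\Theta_m-N')\le m^n\big(C_nm^{n+1}\|H\|_{L^2(Q)}^2+1\big).$$

Rearranging proves the lemma. $\square$

**Theorem 7 (Lower bound without logarithms).** *Let $2\le p<\infty$. For each $d\ge d_0$ there is $N_0(d)$, depending also on the fixed parameters, such that*

$$e_N\gtrsim M^{s/d_0-1/2}N^{-s/d_0},\qquad N\ge N_0(d).$$

*The implied constant does not depend on $d$.*

**Proof of Theorem 7.** Assume $N\ge M$. Put $m=\lceil C_1(N/M)^{1/n}\rceil$, with $C_1=C_1(n)$ so large that $\#\Theta_m\ge3N/M$. In this proof, constants in $O(\cdot)$ may depend on $d$ but not on the network. They affect only $N_0(d)$.

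*Step 1: the target.* Choose a real Schwartz function $\phi_1$ with $\widehat{\phi_1}(\tau)=k!\,(i\tau)^{-k-1}$ on $[6,14]$. This is also the value of $\widehat\sigma$ there. Put

$$u(t,y)=\sum_{\theta\in\Theta_m}\epsilon_\theta\,\phi_1\big(m(t-\theta\cdot(1,y))\big).$$

Summing first over the first entry of $\theta$ shows that $\sum_\theta|\phi_1^{(j)}(m(t-\theta\cdot(1,y)))|^2\lesssim m^{n-1}$ for $j\le r$. By Khintchine's inequality and (4), the signs can be chosen so that $\|u\|_{B^s_{p,q}}\lesssim m^{s+(n-1)/2}$. Let $f(x)=\sum_Tu(x_T)$, summed over all faces. Then

$$\|f\|_{\mathcal S}\lesssim Mm^{s+(n-1)/2},\qquad\sup_{\mathbb R^d}|f|=O(m^n). \tag{16}$$

Let $g\in\mathcal N_N$ and $h=\mathbf 1_\Omega(f-g)$. We show that $\|h\|_2^2\gtrsim Mm^{n-1}$. Since the zero network is admissible, we may assume $\|h\|_2\le\|f\|_{L^2(\Omega)}$. Then $\|g\|_{L^1(\Omega)}=O(m^n)$, and also $N=O(m^n)$. By homogeneity of $\sigma$, write $g$ as in Lemma 5.

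*Step 2: multipliers.* For a face $T$, write $x_T=(t,y)$ and $x_{T^c}=z$. The ridge functions in $u(x_T)$ have directions $(1,-\theta',0)$ with $\theta'\in[\varepsilon_0,2\varepsilon_0]^{n-1}$. These vectors have support exactly $T$. Different faces therefore give disjoint compact sets of lines through the origin.

Choose smooth even functions $0\le\chi_T\le1$ on $\mathbb R^d\setminus\{0\}$, homogeneous of degree zero, with disjoint supports. We require that $\chi_T=1$ on the lines belonging to $T$ and that $|\xi_t|\ge|\xi|/2$ on the support of $\chi_T$. Define Schwartz kernels $K_T$ by

$$\widehat{K_T}(\xi)=\frac1{k!}\,\chi_T(\xi)\,(i\xi_t/m)^{k+1}\,\widehat\phi(\xi_t/m).$$

These multipliers have disjoint supports and are bounded in terms of $k$ alone. Hence

$$\sum_T\|K_T*h\|_2^2\lesssim\|h\|_2^2. \tag{17}$$

Let $N_T$ be the number of units with $\chi_T(w_j)\ne0$. Then $\sum_TN_T\le N$.

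*Step 3: the tails.* Put $\Omega'=(1-\frac1{2d})\Omega$ and $\Omega''=(1-\frac1{4d})\Omega$. Choose an even $\chi_0\in C_c^\infty(\mathcal H)$ that equals one on the hyperplanes meeting $\overline{\Omega''}$. On $\mathbb R^d$, define

$$g_0(x)=\sum_{j=1}^Na_j\chi_0(w_j,b_j)\,\sigma(w_j\cdot x-b_j),\qquad H_T=K_T*(f-g_0).$$

We claim that

$$H_T=K_T*h+O(m^{-\infty})\quad\text{uniformly on }\Omega'. \tag{18}$$

The kernel $K_T$ is an $L^1$-normalized dilate, at scale $1/m$, of a fixed Schwartz function with vanishing moments. We can therefore write $K_T=K'+K''$, where $K'$ is supported in $|x|<1/(8d)$, both parts annihilate polynomials of degree at most $k$, and every Schwartz seminorm of $K''$ is $O(m^{-\infty})$. Indeed, multiply $K_T$ by a fixed cutoff equal to one near the origin. The moments of the product are $O(m^{-\infty})$, and those of order at most $k$ can be removed with fixed test functions in the same ball.

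On $\Omega''$, the function $f-g_0-h=g-g_0$ is a polynomial of degree at most $k$. Hence $H_T-K_T*h=K''*(f-g_0-h)$ on $\Omega'$. The terms involving $f$ and $h$ are $O(m^{-\infty})$ by (16). The remaining term is $K''*g_0(x)=\sum_ja_jF_x(w_j,b_j)$, where

$$F_x(w,b)=\chi_0(w,b)\int K''(x-x')\,\sigma(w\cdot x'-b)\,dx'.$$

This function has the parity required in Lemma 5, because $K''$ annihilates polynomials of degree $k$. Locally in $(w,b)$, the unit is a fixed unit composed with a rigid motion that depends smoothly on $(w,b)$. After this change of variables, all derivatives in $(w,b)$ fall on $\chi_0$ and $K''$. Thus $\|F_x\|_{C^{k+2}}=O(m^{-\infty})$, and Lemma 5 proves (18).

*Step 4: the slices.* Convolution with $K_T$ acts on a ridge function with direction $\vartheta$ by multiplying the Fourier transform of its profile by $\widehat{K_T}(\tau\vartheta)$. It therefore annihilates $u(x_{T'})$ for $T'\ne T$, and every unit with $\chi_T(w_j)=0$. In $u(x_T)$ it replaces $\phi_1$ by $\phi$. By (10), it maps any remaining unit $\sigma(w\cdot x-b)$ to

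$$m^{-k}\chi_T(w)\,w_t^k\operatorname{sgn}(w_t)\,\phi\big(m(t-\theta\cdot(1,y))\big),\qquad\theta=\theta(w,b,z)=\frac{(b-w_z\cdot z,\,-w_y)}{w_t}.$$

Fix $z$ in the projection of $\Omega'$. Then $H_T(\cdot,\cdot,z)$ has the form (14) with $N'=N_T$. Moreover, $\widehat{\mu'}(\zeta)=-\sum_ja_jF(w_j,b_j)$, where

$$F(w,b)=m^{-k}\chi_0(w,b)\,\chi_T(w)\,w_t^k\operatorname{sgn}(w_t)\,e^{-i\zeta\cdot\theta(w,b,z)}.$$

This function has the required parity, and its $C^{k+2}$ norm is $O((1+|\zeta|)^{k+2})$. By Lemma 5, the growth hypothesis of Lemma 6 holds for large $m$, with $A=A(k,n)$.

Each of these slices of $\Omega'$ contains $Q$, and $z$ ranges over a set of measure at least $(1-\frac1{2d})^d\ge\frac12$. Apply Lemma 6, integrate in $z$, and sum over $T$. This gives

$$\sum_T\|H_T\|^2_{L^2(\Omega')}\gtrsim\frac{M\,\#\Theta_m-N-M}{m}\ge\frac Nm\asymp Mm^{n-1}.$$

By (17) and (18), $\|h\|_2^2\gtrsim Mm^{n-1}$ once $N\ge N_0(d)$. Since $p\ge2$, comparison with (16) gives $e_N\gtrsim M^{-1/2}m^{-s}\asymp M^{\alpha-1/2}N^{-\alpha}$. $\square$

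### 4.4. The Sharp Rate and the Best Constant

**Theorem 8 (Joint dependence on width and ambient dimension).** *Let $2\le p<\infty$, $0<q\le\infty$ and $0<s<k+(d_0+1)/2$. For all $d\ge d_0$ and $N\ge1$,*

$$R(N,d)\,(\log2N)^{-s-2s/d_0}\lesssim e_N^\pi\le e_N\lesssim R(N,d). \tag{19}$$

*The exact order*

$$e_N\asymp N^{-s/d_0}\min\Big\{N,\binom d{d_0}\Big\}^{(s/d_0-1/2)_+}$$

*holds in each of the following cases:*

*(a) $s\le d_0/2$, with $N$ and $d$ arbitrary;*

*(b) $N\le\frac12\binom d{d_0}$;*

*(c) $N\ge N_0(d)$.*

*All implied constants are independent of $N$ and $d$. In particular, (3) holds, and the rate $N^{-s/d_0}$ admits a constant independent of $d$ if and only if $s\le d_0/2$.*

*If instead $1\le p<2$, $0<s<k+1$ and $(p,s)\ne(1,d_0/2)$, then $e_N^\pi$ satisfies the two outer bounds in (19).*

**Proof of Theorem 8.** Theorems 5 and 6 give (19) and the last assertion.

For (a), take targets that depend only on the first $d_0$ coordinates. Fixing the other coordinates turns an element of $\mathcal N_N$ into a network of width $N$ in $d_0$ variables. By Fubini's theorem, $e_N$ in dimension $d$ is at least $e_N$ in dimension $d_0$. Theorem 7 with $d=d_0$ bounds the latter below by a multiple of $N^{-\alpha}$ for $N\ge N_0(d_0)$. Monotonicity in $N$ covers the smaller widths.

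It remains to treat $s>d_0/2$. In case (b), $R(N,d)=N^{-1/2}$, and Lemma 4 applies. In case (c), $R(N,d)\le M^{\alpha-1/2}N^{-\alpha}$, and Theorem 7 applies. Finally, $M\asymp d^{d_0}$, which gives (3). $\square$

**Remark 2 (The uniform norm).** The restriction $p<\infty$ cannot be dropped. The function $f(x)=d^{-1}\sum_ix_i^2$ has $\|f\|_{\mathcal S}\lesssim1$. If $N\le d/2$, any $g\in\mathcal N_N$ is constant on a linear subspace of dimension at least $d/2$. A vertex of the section of $\overline\Omega$ by this subspace has at least $d/2$ coordinates equal to $\pm\frac12$. There $f\ge1/8$, while $f(0)=0$. Hence $\|f-g\|_\infty\ge1/16$, and no dimension-independent rate holds for $p=\infty$.
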